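\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\sfb}{\mathsf{b}}
\newcommand{\sfE}{\mathsf{E}}
\newcommand{\sfL}{\mathsf{L}}
\newcommand{\sfS}{\mathsf{S}}
\newcommand{\Pd}{\mathsf{P}_{\mathrm d}}
\newcommand{\oP}{o_{\mathrm P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Elink}{E_{\mathrm{link}}}
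\newcommand{\step}[1]{\par\medskip\noindent\underline{#1}\par\smallskip}

\begin{document}

\title{The Reliability Function of Variable-Length Source-Channel Coding with Feedback for Noisy Sources under Logarithmic Loss and List Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A discrete memoryless source is sent by a variable-length feedback code over a discrete memoryless channel with positive capacity and positive transition probabilities. The encoder sees only a noisy version of the source, so it cannot check whether the distortion target has been met. We determine the reliability function under logarithmic loss (the information bottleneck), and under any finite distortion measure with lists of subexponential size. It is the limit of a sequence of single-letter expressions. The result covers all distortion levels below the zero-rate level, except for a countable set that is empty when the source and the observation have a strictly positive joint law.

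For a single reconstruction we determine the reliability function, again up to countably many levels, when the level is at most a critical value or the channel is good enough relative to the observation noise. It then equals the exponent of a noiseless link of the same capacity. Under a nondegeneracy condition it strictly exceeds the separation exponent just above the Shannon limit, unlike the exponent of a directly observed source.
\end{abstract}

\begin{IEEEkeywords}
Variable-length codes, Feedback, Noisy sources, Information bottleneck, Joint source-channel coding, Reliability function.
\end{IEEEkeywords}

\section{Introduction}
Reliability functions are rarely known at all rates. One exception is due to Burnashev~\cite{Burnashev}, who considered a discrete memoryless channel (DMC) with noiseless feedback and constrained only the expected decoding time. He found that the best error exponent at rate $R$ is $B(1-R/C)$, where $C$ is the capacity and $B$ is the largest relative entropy between two rows of the channel matrix. Truong and Tan~\cite{TT} treated the lossy transmission of a discrete memoryless source in the same model. With $\rho$ channel uses per source symbol on average (they take $\rho=1$), their excess-distortion exponent is
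\begin{equation}\label{eq:TT}
B\,[\rho-R(D)/C]^+ ,
\end{equation}
where $R(D)$ is the rate-distortion function. Separate source and channel codes attain it.

Both results depend on the encoder's ability to tell whether the decoder's estimate is acceptable. This ability is lost when the encoder holds only a noisy observation, such as a sensor reading, or data whose label the decoder wants. Every reconstruction may then have some probability of failure, and a transmission error may raise that probability slightly or greatly. This paper studies the reliability function in that situation.

\subsection{Related Works}
Yamamoto and Itoh~\cite{YI} attained Burnashev's exponent with a message phase followed by a confirmation phase. Berlin \emph{et al.}~\cite{Berlin} gave a converse with the same two-phase structure. Kostina, Polyanskiy, and Verd\'u~\cite{KPV} studied variable-length source-channel codes at a fixed excess-distortion probability. More recently, Guo and Kostina~\cite{GK} obtained the reliability function for lossless streaming when the source symbols arrive fast enough, and Yavas~\cite{Yavas} proved a tight second-order converse for channel coding. In all of these works the encoder observes the object that is to be reproduced.

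Noisy source coding goes back to Dobrushin and Tsybakov~\cite{DT}. Its exponents over a noiseless link were studied by Weissman and Merhav~\cite{WM} and by Weissman~\cite{Weissman}, and its dispersion by Kostina and Verd\'u~\cite{KV}. Under logarithmic loss~\cite{CW} it becomes the information bottleneck problem~\cite{TPB}, whose fixed-rate exponents over a noiseless link were determined by Wu and Joudeh~\cite{WJ}. We know of no earlier result on the reliability function for a noisy source sent over a noisy channel with variable-length feedback.

The closest work in technique concerns unequal error protection. Kudryashov~\cite{Kudryashov} observed that a codebook can carry data and also reserve one highly protected word for announcing an earlier error. Borade, Nakibo\u{g}lu, and Zheng~\cite{BNZ} and Nakibo\u{g}lu \emph{et al.}~\cite{NGZC} developed this idea, and \cite{NGZC} determines the exponent region for a fixed number of groups of message bits. The function $J$ below and the signalling in Lemma~\ref{lem:alarm} come from these papers. There the groups of bits are part of the problem statement. Here a code need not have any layers, and the converse has to find them.

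\subsection{Main Contributions}
Throughout, the alphabets are finite, $C>0$ and $B<\infty$.
\begin{enumerate}
\item Theorem~\ref{thm:main} gives the reliability function under logarithmic loss and under decoding with subexponential lists. It covers every noisy source, every $\rho>0$, and all but countably many distortion levels below the zero-rate level. There are no exceptional levels if the joint law of the source and the observation is strictly positive. For sources with a refinability property, the formula reduces to an integral that contains~\eqref{eq:TT} as a special case (Corollary~\ref{cor:closed}).
\item Theorem~\ref{thm:single} gives the reliability function for a single reconstruction, up to countably many levels, under either of two explicit conditions. One bounds the distortion level, and the other compares the channel with the observation noise. Under either condition the exponent depends on the channel only through its capacity. For nondegenerate problems it strictly exceeds the separation exponent just above the Shannon limit (Corollary~\ref{cor:sep}). We do not determine the single-reconstruction exponent outside these two conditions.
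\item The main technical step is the converse of Theorem~\ref{thm:main}. From an arbitrary code we extract a chain of auxiliary random variables by discretizing the decoder's posteriors at a number of fixed times. At each of these times we draw a competing source sequence from the posterior and bound the cost of mistaking it for the true one.
\end{enumerate}

\subsection{Organization of the Paper}
Section~\ref{sec:setting} defines the codes and the quantities that appear in the results, which are stated in Section~\ref{sec:main}. Sections~\ref{sec:ach} and~\ref{sec:conv} prove the direct and converse parts. The appendices prove one auxiliary lemma and the two corollaries.

\subsection{Notational Conventions}
Logarithms are natural, $[x]^+=\max\{x,0\}$, and $Z^j=(Z_1,\ldots,Z_j)$, with $Z^0$ constant. The norm $\|\cdot\|$ is the $\ell_1$ norm. A minimum over the empty set is $+\infty$. A subscript on $H$, $I$ or $\bbE$ indicates the underlying law. We write $\oP(N)$ for a random variable whose ratio to $N$ tends to zero in probability, and define $\oP(1)$ similarly. By Chebyshev's inequality, a sum of $O(N)$ martingale differences with uniformly bounded variances is $\oP(N)$. We use this fact repeatedly, along with the elementary bounds of the method of types~\cite[Ch.~2]{CK}.

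\section{Problem Setting}\label{sec:setting}
\subsection{Basic Definitions}
Let $(U_i,V_i)$, $i\ge1$, be i.i.d.\ with law $P_{UV}$ on a finite set $\calU\times\calV$. Both marginals have full support. The source is $V^N$ and the encoder observes $U^N$. The DMC $W$ has finite alphabets $\calX,\calY$ and rows $W_x=W(\cdot|x)$. We fix $\rho>0$.

\begin{definition}
A \emph{variable-length source-channel code with feedback} of source length $N$ consists of
\begin{itemize}
\item encoders $f_t:\calU^N\times\calY^{t-1}\to\calX$, $t\ge1$, which produce the inputs $X_t=f_t(U^N,Y^{t-1})$;
\item a stopping time $\tau_N$ of the filtration generated by the channel outputs;
\item a decoder, which maps $Y^{\tau_N}$ to an \emph{action} $\alpha$.
\end{itemize}
Given a loss $\sfL$, its \emph{excess-distortion probability} is $\Pd(N,D):=\bbP(\sfL(V^N,\alpha)>D)$.
\end{definition}

Let $\hat\calV$ be finite and let $d:\calV\times\hat\calV\to[0,d_{\max}]$, where $0<d_{\max}<\infty$. Put $d(v^N,\hat v^N)=\frac1N\sum_i d(v_i,\hat v_i)$. We consider three criteria.
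\begin{itemize}
\item \emph{Logarithmic loss.} The action is a probability law on $\calV^N$, not necessarily a product, and $\sfL(v^N,\alpha)=-\frac1N\ln\alpha(v^N)$.
\item \emph{List decoding.} The action is a nonempty subset of $\hat\calV^N$, and $\sfL(v^N,\alpha)=\min_{\hat v^N\in\alpha}d(v^N,\hat v^N)$. The largest list of the $N$th code must have size $e^{o(N)}$.
\item \emph{Single reconstruction.} The action is one sequence $\hat v^N$, and the loss is $d(v^N,\hat v^N)$.
\end{itemize}

\begin{definition}
An exponent $E\ge0$ is \emph{achievable at level $D$} if some sequence of codes satisfies
\begin{equation}
\limsup_{N\to\infty}\frac{\bbE[\tau_N]}{N}\le\rho,\qquad
\liminf_{N\to\infty}-\frac1N\ln\Pd(N,D)\ge E .
\end{equation}
The \emph{reliability function} is the supremum of the achievable exponents. We denote it by $E^*(D)$ under either of the first two criteria, and by $E_1^*(D)$ under the third.
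\end{definition}

\begin{definition}
Let $C:=\max_P I(P,W)$ and $B:=\max_{x,x'}D(W_x\|W_{x'})$. For $0\le R\le C$, let
\begin{equation}\label{eq:J}
J(R):=\max\Big\{\sum_\nu w_\nu D(P_\nu W\|W_{x_\nu}):\ \sum_\nu w_\nu I(P_\nu,W)\ge R\Big\}.
\end{equation}
The maximum is over finite probability vectors $(w_\nu)$, input laws $P_\nu$ and input letters $x_\nu$.
\end{definition}

\emph{We assume throughout that $C>0$ and $B<\infty$.} After deleting unused outputs, all entries of $W$ are then positive. The function $J$ is the upper boundary of a compact convex set. It is concave, nonincreasing and continuous, with $J(0)=B$ and $J(C)>0$.

\subsection{Source Exponents and Schedules}
For a law $q$ on $\calV$, let $\sfb(q):=H(q)$ under logarithmic loss and $\sfb(q):=\min_{\hat v}\sum_v q(v)d(v,\hat v)$ under list decoding. The \emph{zero-rate level} is $D_{\max}:=\sfb(P_V)$. For a joint law $Q$ of $V$ and a finite-valued $A$, put $\sfb_Q(V|A):=\sum_aQ(a)\sfb(Q_{V|A=a})$. This is a continuous concave function of $Q$.

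For a law $P_{UA}$, define
\begin{align}
\Phi_D(A)&:=\min_{K}\big\{D(K\|P_{V|U}|P_{UA}):\ \sfb_{P_{UA}K}(V|A)\ge D\big\},\label{eq:Phi}\\
\Phi^\infty(D)&:=\min_{Q_{UV}}\big\{D(Q_{UV}\|P_{UV}):\ \sfb_Q(V|U)\ge D\big\}.
\end{align}
In~\eqref{eq:Phi}, $K(v|u,a)$ ranges over the kernels that vanish wherever $P_{V|U}(v|u)$ does. The first quantity is the failure exponent of a decoder that holds a description $A$ of a typical observation. The second is that of a decoder that sees $U^N$ itself. Minimizations of this kind appear in~\cite{WM,WJ}.

\begin{definition}
A \emph{$k$-schedule} $\sfS$ consists of finite-valued random variables $A_1,\ldots,A_k$, jointly distributed with $U\sim P_U$, and rates $R_1,\ldots,R_k\in[0,C]$ such that
\begin{equation}\label{eq:rates}
I(U;A^j)\le\frac\rho k\sum_{l=1}^jR_l,\qquad 1\le j\le k .
\end{equation}
Its \emph{value} at level $D$ is
\begin{equation}\label{eq:value}
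F_D(\sfS):=\min_{0\le j\le k}\Big\{\Phi_D(A^j)+\frac\rho k\sum_{l=j+1}^kJ(R_l)\Big\}.
\end{equation}
Finally, $\sfE_k(D):=\min\{\Phi^\infty(D),\ \sup_{\sfS}F_D(\sfS)\}$, where the supremum is over $k$-schedules.
\end{definition}

If $D\le D_{\max}$, then $\Phi_D(A^0)=0$, and hence $F_D(\sfS)\le\rho B$.

\section{Main Results}\label{sec:main}
\subsection{Logarithmic Loss and List Decoding}
\begin{theorem}\label{thm:main}
Consider logarithmic loss or list decoding, and let $D<D_{\max}$. For every $k\ge2$ and every $D'>D$,
\begin{equation}\label{eq:sandwich}
\sfE_k(D)-\frac{2\rho B}{k}\le E^*(D)\le\sfE_k(D')+\frac{\rho B}{k}.
\end{equation}
Consequently, for all but countably many $D<D_{\max}$,
\begin{equation}\label{eq:main}
E^*(D)=\lim_{k\to\infty}\sfE_k(D).
\end{equation}
If $P_{UV}$ is strictly positive, then \eqref{eq:sandwich} also holds with $D'=D$, and \eqref{eq:main} holds for every $D<D_{\max}$.
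\end{theorem}

The following lemma, proved in Appendix~\ref{app:Phi}, shows in particular that each $\sfE_k(D)$ is a finite-dimensional optimization.

\begin{lemma}\label{lem:Phi}
(i) For a fixed alphabet of $A$, $\Phi_D(A)$ is lower semicontinuous in $(P_{UA},D)$, and $\Phi^\infty$ is lower semicontinuous in $D$. Both are convex and nondecreasing in $D$.
(ii) For $D\le D_{\max}$, $\sfE_k(D)$ is unchanged if each $A_j$ is restricted to $|\calU|+2k$ values.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The two bounds in~\eqref{eq:sandwich} follow from Propositions~\ref{prop:ach} and~\ref{prop:conv}. For $D''<D$ they give
\[
E^*(D'')\le\liminf_k\sfE_k(D)\le\limsup_k\sfE_k(D)\le E^*(D).
\]
Thus \eqref{eq:main} holds wherever the nondecreasing function $E^*$ is left-continuous.

If $P_{UV}$ is strictly positive, then $c':=\max_uD(P_V\|P_{V|U=u})$ is finite. The choices $K=P_V$ and $Q_{UV}=P_U\times P_V$ show that $\Phi_{D_{\max}}(A)\le c'$ and $\Phi^\infty(D_{\max})\le c'$. By convexity, $\sfE_k(D')\le\sfE_k(D)+c'(D'-D)/(D_{\max}-D)$ for $D<D'<D_{\max}$. Now let $D'\downarrow D$.
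\end{IEEEproof}

For some sources the limit can be evaluated. For $a,x\ge0$, let
\begin{equation}
\gamma(a,x):=\min\{t\ge0:\ a\le tR\text{ and }x\le tJ(R)\text{ for some }R\in[0,C]\}.
\end{equation}
This is the gauge of the convex set $\{(a,x):0\le a\le C,\ 0\le x\le J(a)\}$. It is convex, positively homogeneous and nondecreasing, with $\gamma(a,0)=a/C$ and $\gamma(0,x)=x/B$. For $0<x<\Phi^\infty(D)$, let
\begin{equation}
r(x):=\inf\{I(U;A):\Phi_D(A)\ge x\},\qquad r(0):=\lim_{x\downarrow0}r(x).
\end{equation}
The choice $A=U$ shows that $r(x)\le H(U)$. Call the source \emph{refinable at $D$} if $r$ is concave and the following holds. For all $k$, all $0<x_1\le\cdots\le x_k<\Phi^\infty(D)$ and all $\eps>0$, some $A^k$ satisfies $\Phi_D(A^j)\ge x_j$ and $I(U;A^j)\le r(x_j)+\eps$ for every $j$.

\begin{corollary}\label{cor:closed}
If $D<D_{\max}$ and the source is refinable at $D$, then
\begin{equation}\label{eq:closed}
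\lim_{k\to\infty}\sfE_k(D)=\sup\Big\{E\in(0,\Phi^\infty(D)):\ \frac{r(0)}C+\int_0^E\gamma(r'(x),1)\,dx\le\rho\Big\},
\end{equation}
where $\sup\emptyset=0$.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:closed}.
\end{IEEEproof}

We make several remarks.
\begin{enumerate}
\item The $j$th term of~\eqref{eq:value} describes a transmission error that leaves $j$ layers of a description intact. The decoder can still use those layers, which fail with exponent $\Phi_D(A^j)$. The error must also survive the encoder's warnings during the remaining time, which accounts for the sum.
\item Suppose $U=V$ and $0<D<D_{\max}$. In the list case, suppose also that every source letter has a reproduction of distortion zero. Then $\Phi^\infty(D)=\infty$, and $\Phi_D(A)$ equals $\infty$ if $\sfb(V|A)<D$ and $0$ otherwise. The source is refinable with $r\equiv R(D)$, and \eqref{eq:closed} becomes~\eqref{eq:TT}.
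\item Separate coding uses time $r(E)/C+E/B$ per source symbol to reach exponent $E$. This amounts to replacing $\gamma(r',1)$ in~\eqref{eq:closed} by $r'/C+1/B$. For $a>0$ and $x_0=\min\{1,aJ(C)/C\}$,
\[
\gamma(a,1)\le\gamma(a,x_0)+\gamma(0,1-x_0)=\frac aC+\frac{1-x_0}B<\frac aC+\frac1B .
\]
For a refinable source, separation therefore wastes time unless $r$ is constant on $[0,E]$.
\item As an example, take logarithmic loss and $V=(U,Z)$, where the unobserved part $Z$ is independent of $U$. By convexity, $\Phi_D(A)=\min\{D(Q\|P_Z):H(Q)\ge D-H(U|A)\}$. Hence
\[
r(x)=H(U)-D+\max\{H(Q):D(Q\|P_Z)\le x\}.
\]
This function is concave, and nested erased versions of $U$ show that the source is refinable.
\item The bounds~\eqref{eq:sandwich} extend to finitely many list or logarithmic-loss criteria imposed together, each with its own action and target exponent. The targets must then be met by one common schedule. Indeed, the encoder in Proposition~\ref{prop:ach} and the schedule extracted in Proposition~\ref{prop:conv} depend on the criterion only through tolerances, which can be chosen to suit all the criteria.
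\end{enumerate}

\subsection{A Single Reconstruction}
For $s,r\ge0$, define
\begin{align}
\ell_s(u,\hat v)&:=\ln\bbE\big[e^{sd(V,\hat v)}\,\big|\,U=u\big]\in[0,sd_{\max}],\\
\Delta_s(r)&:=\min_{P_{\hat V|U}:\,I(U;\hat V)\le r}\bbE[\ell_s(U,\hat V)],\\
G(D,r)&:=\sup_{s\ge0}\{sD-\Delta_s(r)\},\label{eq:G}\\
G^\infty(D)&:=\inf_{Q_U}\Big\{D(Q_U\|P_U)+\sup_{s\ge0}\Big(sD-\bbE_{Q_U}\big[\min_{\hat v}\ell_s(U,\hat v)\big]\Big)\Big\},\label{eq:Ginf}\\
\Elink(D)&:=\min\{G(D,\rho C),\,G^\infty(D)\}.
\end{align}
The function $\Delta_s$ is an ordinary distortion-rate function, so it is convex and nonincreasing in $r$. Also, $\Delta_s(r)/s$ is nondecreasing in $s$, because $\ell_s/s$ is. Put
\begin{equation}
s_0:=\frac{\rho J(C)}{d_{\max}},\qquad
D_{\mathrm{cr}}:=\frac{\Delta_{s_0}(\rho C)}{s_0},\qquad
c:=\max_{u,v}\ln\frac{P_V(v)}{P_{V|U}(v|u)}\in[0,\infty].
\end{equation}

\begin{theorem}\label{thm:single}
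For all $D<D'$, we have $E_1^*(D)\le\Elink(D')$. If
\begin{equation}\label{eq:cond}
D\le D_{\mathrm{cr}}\qquad\text{or}\qquad\rho J(C)\ge c,
\end{equation}
then $E_1^*(D)\ge\Elink(D)$. Hence, under~\eqref{eq:cond}, $E_1^*(D)=\Elink(D)$ wherever $\Elink$ is right-continuous. This excludes at most countably many levels. If $P_{UV}$ is strictly positive, it excludes no level below $\bar d:=\min_{\hat v}\max_vd(v,\hat v)$.
\end{theorem}
\begin{IEEEproof}
The upper bound is Proposition~\ref{prop:conv1}. The lower bound follows from Proposition~\ref{prop:ach1}, which applies to every $s>0$ with $\min\{sd_{\max},c\}\le\rho J(C)$. If $\rho J(C)\ge c$, every $s>0$ qualifies. If $D\le D_{\mathrm{cr}}$, then $sD-\Delta_s(\rho C)\le0$ for $s\ge s_0$, and every $s\in(0,s_0]$ qualifies.

If $p_*:=\min_{u,v}P_{V|U}(v|u)>0$, then $\ell_s\ge s\bar d+\ln p_*$. Each supremum over $s$ in~\eqref{eq:G} and~\eqref{eq:Ginf} is then a nonnegative convex function of $D$ that is at most $-\ln p_*$ at $\bar d$. Right-continuity below $\bar d$ follows as in the proof of Theorem~\ref{thm:main}.
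\end{IEEEproof}

Let $D_0$ be the Shannon limit, that is, the minimum of $\bbE[d(V,\hat V)]$ over Markov chains $V-U-\hat V$ with $I(U;\hat V)\le\rho C$. Let $D_{\min}$ be the same minimum without the rate constraint. We call
\begin{equation}
E_{\mathrm{sep}}(D):=\sup_{0\le r\le\rho C}\min\{G(D,r),\,B(\rho-r/C)\}
\end{equation}
the \emph{separation exponent}. It results from concatenating a source code of rate $r$ with a channel code that attains Burnashev's exponent, and adding their error probabilities. We have favored separation by omitting the further cap $G^\infty(D)$.

\begin{corollary}\label{cor:sep}
Suppose that $D_0>D_{\min}$. Suppose also that, for every test channel attaining $D_0$, $d(V,\hat V)$ is not almost surely a function of $(U,\hat V)$. Then there is $D_1\in(D_0,D_{\mathrm{cr}}]$ such that
\begin{equation}
E_1^*(D)=G(D,\rho C)>E_{\mathrm{sep}}(D)\qquad\text{for all }D\in(D_0,D_1).
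\end{equation}
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:sep}.
\end{IEEEproof}

We add some remarks on these two results.
\begin{enumerate}
\item $\Elink$ is the reliability function of a noiseless channel of capacity $C$, at its points of right-continuity. The proofs of Propositions~\ref{prop:ach1} and~\ref{prop:conv1} apply to such a channel. In the first, no phase is ever decoded wrongly. In the second, the information density is $-\ln P(Y^n)\le nC+\oP(N)$.
\item The second hypothesis of Corollary~\ref{cor:sep} says that the encoder cannot compute the distortion. It holds whenever $P_{UV}$ is strictly positive and no column $d(\cdot,\hat v)$ is constant.
\item Let $V$ be a uniform bit observed through a binary symmetric channel with crossover probability $q\in(0,\frac12)$, and let $d$ be Hamming distortion. Let $W$ be binary symmetric with crossover probability $p$, and let $\rho=1$. Then $c=\ln\frac1{2q}$ and $J(C)=\frac12\ln\frac1{4p(1-p)}$. If $0<p\le q^2$, Theorem~\ref{thm:single} gives, for every $D<1$,
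\[
E_1^*(D)=\sup_{s\ge0}\big\{sD-(1-p)\ln(1-q+qe^s)-p\ln(q+(1-q)e^s)\big\}.
\]
\item Some condition such as~\eqref{eq:cond} is needed. In the setting of Remark~2 of the previous subsection, $\Elink(D)=\infty$ if $R(D)<\rho C$, whereas $E_1^*(D)\le E^*(D)\le\rho B$ by the list version of Theorem~\ref{thm:main}.
\end{enumerate}

\section{Achievability Proof}\label{sec:ach}
We need one lemma about the channel and one about the decoder's action. The first is Kudryashov's signalling~\cite{Kudryashov,NGZC}, whose short proof we include.

\begin{lemma}\label{lem:alarm}
Fix $R\in[0,C]$ and $\delta>0$. For all large $m$ there is a block code of length $m$ that carries $\lfloor m[R-\delta]^+/\ln2\rfloor$ bits and has one additional \emph{alarm word}. Its decoder outputs a bit string or ``alarm'', with the following guarantees.
\begin{itemize}
\item Each bit string is decoded correctly with probability $1-o(1)$, uniformly over the strings.
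\item When the alarm word is sent, the output differs from ``alarm'' with probability at most $e^{-m(J(R)-\delta)}$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Take a maximizer in~\eqref{eq:J} with positive weights, and divide the block into segments of lengths $\lfloor w_\nu m\rfloor$. Any remaining uses are ignored. In segment $\nu$, use a constant-composition code of rate $[I(P_\nu,W)-\delta/2]^+$ whose composition tends to $P_\nu$ and whose maximal error probability tends to zero~\cite[Ch.~10]{CK}. The alarm word equals $x_\nu$ throughout segment $\nu$.

The decoder declares an alarm unless, for every $\nu$, the output type in segment $\nu$ is within $\delta'$ of $P_\nu W$. The first guarantee follows from the law of large numbers. Under the alarm word, segment $\nu$ passes the test with exponent at least $w_\nu\min_{\|Q-P_\nu W\|\le\delta'}D(Q\|W_{x_\nu})$, normalized by $m$. The second guarantee follows by taking $\delta'$ small.
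\end{IEEEproof}

For sequences $v^N$ and $\mathbf a$ of length $N$, write $\hat\sfb(v^N|\mathbf a)$ for $\sfb_T(V|A)$, where $T$ is their joint type.

\begin{lemma}\label{lem:action}
Let $\mathbf a^{(1)},\ldots,\mathbf a^{(k)}$ be sequences of length $N$ over fixed finite alphabets, with $k$ fixed. Under logarithmic loss or list decoding there is an action $\alpha$ such that
\[
\sfL(v^N,\alpha)\le\min_j\hat\sfb(v^N|\mathbf a^{(j)})+O(N^{-1}\ln N)\qquad\text{for all }v^N,
\]
uniformly in the sequences. In the list case, the size of $\alpha$ is bounded independently of $N$.
\end{lemma}
\begin{IEEEproof}
For lists, include $(\varphi(a^{(j)}_i))_{i\le N}$ for every $j$ and every map $\varphi$ from the $j$th alphabet to $\hat\calV$. For logarithmic loss, take the uniform mixture of the laws $\prod_iT(v_i|a_i^{(j)})$ over $j$ and the polynomially many conditional types $T$.
\end{IEEEproof}

Both direct results use the following \emph{alarm protocol}. There are $k$ phases of $m=\lfloor\rho N/k\rfloor$ channel uses, each equipped with a code from Lemma~\ref{lem:alarm}. A phase is \emph{good} if the encoder sends a bit string and the decoder recovers it, and \emph{bad} otherwise. The encoder knows from the feedback which is the case. After the first bad phase, it sends the alarm word in all remaining phases.

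If no phase is decoded as an alarm, the decoder \emph{accepts} and stops at time $km$. Otherwise the encoder sends all of $U^N$ with a \emph{fallback code} of length $\Gamma N$, and the decoder then stops. The random coding exponent at rate $C/2$ is positive. Hence, for any $E'<\infty$, the constant $\Gamma$ can be chosen so that the fallback code has maximal error probability at most $e^{-NE'}$ for large $N$. If all phases are good with probability $1-o(1)$, then
\begin{equation}\label{eq:time}
\bbE[\tau_N]\le\rho N+o(1)\,\Gamma N .
\end{equation}

\begin{proposition}[Achievability]\label{prop:ach}
Consider logarithmic loss or list decoding. For $D<D_{\max}$, $k\ge2$ and every $k$-schedule $\sfS$,
\[
E^*(D)\ge\min\{F_D(\sfS)-2\rho B/k,\ \Phi^\infty(D)\}.
\]
\end{proposition}

The encoder sends the first $k-1$ layers of a successive refinement code, and the decoder's action covers all of them at once. The time of the last phase of the schedule is moved to the beginning, to provide slack in the rates.

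\begin{IEEEproof}
Write $F=F_D(\sfS)$ and fix a small $\eps>0$.

\step{Step 1: The Source Code}
Repeated use of the covering lemma~\cite[Lemma~3.3]{EGK} gives the usual successive refinement code (cf.~\cite{Rimoldi}). It has bit strings $M_1,\ldots,M_{k-1}$, where $M_j$ has length at most $N(I(U;A_j|A^{j-1})+\eps)$ nats, and its $j$th codeword is a function of $M^j$. With probability $1-o(1)$, the observation $U^N$ is \emph{covered}: its joint type with the selected codewords is within $\eps$ of $P_{UA^{k-1}}$. Let $\mathbf a^j$ denote the first $j$ selected codewords, viewed as one sequence of length $N$.

\step{Step 2: Transmission and Decoding}
Run the alarm protocol with phases numbered $0,\ldots,k-1$. Phase $l$ uses Lemma~\ref{lem:alarm} with rate $R_l$ and $\delta=\eps$, where $R_0:=C/2$. If $U^N$ is covered, the encoder sends the concatenation $M_1M_2\cdots M_{k-1}$, padded with zeros. Otherwise it sends the alarm word from phase $0$ on.

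Phases $0,\ldots,j$ carry at least $\frac{\rho N}k\big(\frac C2+\sum_{l=1}^jR_l-k\eps\big)-O(1)$ nats, while $M^j$ occupies at most $N(I(U;A^j)+k\eps)$ nats. By~\eqref{eq:rates}, these phases contain all of $M^j$ when $\eps$ is small and $N$ is large. All phases are good with probability $1-o(1)$, so \eqref{eq:time} holds.

If the decoder accepts, it applies Lemma~\ref{lem:action} to its decoded versions of $\mathbf a^0,\ldots,\mathbf a^{k-1}$. After the fallback, it applies the lemma to its decoded version of $U^N$.

\step{Step 3: Failure of a Correctly Received Description}
Let $\calB_j:=\{\hat\sfb(V^N|\mathbf a^j)\ge D-\eps\}$. For large $N$, if the decoder accepts with $\mathbf a^j$ correct, excess distortion can occur only on $\calB_j$. For a covered $u^N$, summing over the conditional types of $V^N$ gives
\[
\bbP(\calB_j|U^N=u^N)\le e^{o(N)}e^{-N\Phi_{j,\eps}},
\]
where $\Phi_{j,\eps}$ is the infimum of $\Phi_{D-\eps}$ over the laws within $\eps$ of $P_{UA^j}$. By Lemma~\ref{lem:Phi}(i), $\liminf_{\eps\to0}\Phi_{j,\eps}\ge\Phi_D(A^j)$.

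\step{Step 4: The Excess-Distortion Probability}
Given $U^N$, the channel outputs are independent of $V^N$. If the first bad phase is $l$, the decoder accepts with conditional probability at most $\exp(-m\sum_{i=l+1}^{k-1}(J(R_i)-\eps))$. We split the excess-distortion event into four cases and bound the exponent of each as $\eps\to0$. We use \eqref{eq:value} and $J\le B$.
\begin{itemize}
\item If all phases are good, the exponent is at least $\Phi_D(A^{k-1})\ge F-\rho B/k$.
\item If the decoder accepts and the first bad phase is $l\ge1$, then $\mathbf a^{l-1}$ is correct. The exponent is at least
\[
\Phi_D(A^{l-1})+\frac\rho k\sum_{i=l+1}^{k-1}J(R_i)\ge F-\frac{2\rho B}k .
\]
\item If the decoder accepts and phase $0$ is bad, the exponent is at least $\frac\rho k\sum_{i=1}^{k-1}J(R_i)\ge F-\rho B/k$, because $\Phi_D(A^0)=0$. This case includes acceptance when $U^N$ is not covered.
\item If the fallback is used, then either the fallback code errs or $\hat\sfb(V^N|U^N)\ge D-\eps$. By the method of types and Lemma~\ref{lem:Phi}(i), the exponent is at least $\min\{E',\Phi^\infty(D)\}$.
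\end{itemize}
Since $E'$ is arbitrary, the proposition follows.
\end{IEEEproof}

A single reconstruction cannot cover all the layers. We therefore describe different parts of the source in different phases, so that a late error spoils only a small part of the reconstruction.

\begin{proposition}[Achievability, single reconstruction]\label{prop:ach1}
Let $s>0$ satisfy $\kappa:=\min\{sd_{\max},c\}\le\rho J(C)$. Then
\[
E_1^*(D)\ge\min\{sD-\Delta_s(\rho C),\ G^\infty(D)\}.
\]
\end{proposition}
\begin{IEEEproof}
Write $\Delta=\Delta_s(\rho C)$, and fix $k$ and $\eps>0$.

\step{Step 1: The Code}
Divide the source into $k$ sub-blocks of length $N'=\lfloor N/k\rfloor$. The fewer than $k$ remaining symbols are reproduced arbitrarily. Say that a word $\hat v^{N'}$ \emph{covers} $u^{N'}$ if $\sum_i\ell_s(u_i,\hat v_i)\le N'(\Delta+\eps)$. By the rate-distortion theorem for $\ell_s$ and the continuity of $\Delta_s$ at $\rho C$, there are $\delta\in(0,\min\{\eps,C\})$ and codebooks indexed by $\lfloor m(C-\delta)/\ln2\rfloor$ bits that cover a sub-block with probability $1-o(1)$. We replace useless words by copies of useful ones, so that every codeword covers some sequence.

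For all $u$ and $\hat v$, we have $\ln\bbE[e^{sd(V,\hat v)}]\le\ell_s(u,\hat v)+\kappa$. Indeed, the left side is at most $sd_{\max}$, and $P_V\le e^cP_{V|U=u}$ when $c<\infty$. Every codeword therefore satisfies
\begin{equation}\label{eq:wrongword}
\sum_{i=1}^{N'}\ln\bbE\big[e^{sd(V,\hat v_i)}\big]\le N'(\Delta+\eps+\kappa).
\end{equation}

Run the alarm protocol with phases $1,\ldots,k$, all using Lemma~\ref{lem:alarm} with $R=C$ and this $\delta$. If all earlier phases were good, phase $l$ carries the index of a word covering sub-block $l$, or the alarm word if there is none. Again \eqref{eq:time} holds. An accepting decoder outputs the concatenation of the decoded words. After the fallback, it outputs the sequence that minimizes the conditional excess-distortion probability given the decoded $u^N$.

\step{Step 2: The Decoder Accepts}
Let $\calH_l$ be the event that the decoder accepts and the first bad phase is $l$. This event is determined by the first $l$ sub-blocks of $U^N$ and by $Y^{km}$. Condition on values of these variables for which $\calH_l$ holds. All $km$ channel inputs are functions of these values. Hence the first $l$ sub-blocks of $V^N$ are conditionally distributed according to $P_{V|U}$, while the later sub-blocks are independent of them and retain their prior law.

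Now compute the conditional mean of $e^{sNd(V^N,\hat V^N)}$. Each sub-block before the $l$th contributes a factor of at most $e^{N'(\Delta+\eps)}$. Sub-block $l$ and the remaining symbols contribute at most $e^{(N'+k)sd_{\max}}$. Each later sub-block is bounded by~\eqref{eq:wrongword}. Since $\bbP(\calH_l)\le e^{-m(k-l)(J(C)-\eps)}$,
\begin{align*}
\ln\bbE\big[e^{sNd(V^N,\hat V^N)}\mathbf 1_{\calH_l}\big]
&\le N(\Delta+\eps)+(N'+k)sd_{\max}+(k-l)\big[N'\kappa-m(J(C)-\eps)\big]\\
&\le N\Big(\Delta+(1+\rho)\eps+\frac{sd_{\max}}k\Big)+O(1).
\end{align*}
The second line uses $\kappa\le\rho J(C)$. The same final bound holds for the event that all phases are good. By Markov's inequality, acceptance with excess distortion has exponent at least $sD-\Delta-(1+\rho)\eps-sd_{\max}/k$.

\step{Step 3: The Fallback}
Let $u^N$ have type $Q_U$. For any $s'\ge0$, choosing each $\hat v_i$ to minimize $\ell_{s'}(u_i,\cdot)$ and applying the Chernoff bound gives a conditional excess-distortion probability of at most
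\[
\exp\big(-N(s'D-\bbE_{Q_U}[\min_{\hat v}\ell_{s'}(U,\hat v)])\big).
\]
If the fallback code is decoded correctly, the decoder's choice does at least as well, for every $s'$. Summing over types shows that the fallback contributes an exponent of at least $\min\{E',G^\infty(D)\}$. Finally let $E'\to\infty$, $\eps\to0$ and $k\to\infty$.
\end{IEEEproof}

\section{Converse Proof}\label{sec:conv}
The converses in~\cite{Berlin,TT} split the transmission at the time when the decoder first becomes confident, and treat what follows as a binary test. For a noisy source the decoder continues to gain useful information after that time. We therefore follow both information and protection throughout the transmission.

The first lemma says that an action fixed in advance cannot do better than the best prediction of each symbol from the past.

\begin{lemma}\label{lem:bayes}
Consider logarithmic loss or list decoding. For each $N$, let $\calF_0\subset\cdots\subset\calF_N$ be $\sigma$-fields, let $\tilde V_i\in\calV$ be $\calF_i$-measurable, and let $q_i$ be its conditional law given $\calF_{i-1}$. If the action $\alpha$ is $\calF_0$-measurable, then
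\[
\sfL(\tilde V^N,\alpha)\ge\frac1N\sum_{i=1}^N\sfb(q_i)-\oP(1).
\]
\end{lemma}
\begin{IEEEproof}
Each member $\hat v^N$ of a list satisfies $\bbE[d(\tilde V_i,\hat v_i)|\calF_{i-1}]\ge\sfb(q_i)$. By Azuma's inequality, conditionally on $\calF_0$, its distortion is below $\frac1N\sum_i\sfb(q_i)-\eps$ with probability at most $e^{-N\eps^2/(2d_{\max}^2)}$. A union bound over the $e^{o(N)}$ members proves the claim for lists.

Under logarithmic loss, $\prod_i\alpha(\tilde V_i|\tilde V^{i-1})/q_i(\tilde V_i)$ has mean at most $1$. Markov's inequality gives $-\ln\alpha(\tilde V^N)\ge-\sum_i\ln q_i(\tilde V_i)-\oP(N)$. The variables $-\ln q_i(\tilde V_i)-H(q_i)$ are martingale differences whose variances are bounded in terms of $|\calV|$, so their sum is $\oP(N)$.
\end{IEEEproof}

Fix a sequence of codes. The encoders are defined for all $t$, so we may let the channel run beyond $\tau_N$. Let $Q_t$ be the conditional law of $Y_t$ given $Y^{t-1}$, and put
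\begin{equation}
I_t:=\max\{I(P,W):PW=Q_t\}\in[0,C].
\end{equation}
This is a function of $Y^{t-1}$. By~\eqref{eq:J},
\begin{equation}\label{eq:DJ}
D(Q_t\|W_x)\le J(I_t)\qquad\text{for all }x\in\calX .
\end{equation}
The next lemma shows that the same quantities $I_t$ bound the information delivered along a typical path, and not only its mean.

\begin{lemma}\label{lem:info}
Let $n=O(N)$ be deterministic and let $\calA$ be a fixed finite set. For $i\le N$, let $\tilde A_i\in\calA$ be a function of $(U^{i-1},Y^n)$. Then the joint type $T$ of $(U_i,\tilde A_i)_{i\le N}$ satisfies
\[
N I_T(U;A)\le\sum_{t=1}^nI_t+\oP(N).
\]
\end{lemma}
\begin{IEEEproof}
Consider the information density
\[
\imath:=\ln\frac{P(U^N|Y^n)}{P(U^N)}=\sum_{t=1}^n\ln\frac{W(Y_t|X_t)}{Q_t(Y_t)} .
\]
For each joint type $T'$ and each $y^n$, the product $p_{T'}(u^N|y^n):=\prod_iT'(u_i|\tilde a_i(u^{i-1},y^n))$ is a probability law in $u^N$. Here $T'(\cdot|a)$ is chosen arbitrarily when $T'(a)=0$. Thus $\sum_{T'}p_{T'}(U^N|Y^n)/P(U^N|Y^n)$ has mean at most polynomial in $N$. Markov's inequality, applied to this sum and hence to its term $T'=T$, gives
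\[
\ln P(U^N|Y^n)\ge-NH_T(U|A)-\oP(N).
\]
Also $-\ln P(U^N)\ge NH_T(U)$. Therefore $\imath\ge NI_T(U;A)-\oP(N)$.

For the upper bound on $\imath$, linear programming duality gives
\begin{align*}
H(Q_t)-I_t&=\min\Big\{\sum_xP(x)H(W_x):P\ge0,\ PW=Q_t\Big\}\\
&=\max\big\{\langle Q_t,\theta\rangle:\ \theta\in\mathbb R^{\calY},\ \langle W_x,\theta\rangle\le H(W_x)\text{ for all }x\big\}.
\end{align*}
The dual polyhedron does not depend on $Q_t$ and has finitely many faces. By fixing one point in each nonempty face, we may choose a maximizer $\theta_t$, depending only on $Y^{t-1}$, from a fixed finite set. Write
\[
\ln\frac{W(Y_t|X_t)}{Q_t(Y_t)}=\big[\ln W(Y_t|X_t)+\theta_t(Y_t)\big]+\big[-\ln Q_t(Y_t)-\theta_t(Y_t)\big].
\]
Both brackets are uniformly bounded. The first is a function of $(U^N,Y^t)$ and has nonpositive conditional mean given $(U^N,Y^{t-1})$. The second is a function of $Y^t$ and has conditional mean $I_t$ given $Y^{t-1}$. Applying the martingale bound in each of the two filtrations gives $\imath\le\sum_tI_t+\oP(N)$.
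\end{IEEEproof}

\begin{proposition}[Converse]\label{prop:conv}
Consider logarithmic loss or list decoding. If $E$ is achievable at level $D$, then for every $k$ and every $D'>D$,
\[
E\le\sfE_k(D')+\rho B/k .
\]
\end{proposition}

The proof discretizes the conditional law of each observation given the preceding ones. This device is related to the inherently typical subsets of Ahlswede, Yang, and Zhang~\cite{AYZ}. Here it is applied at $k$ channel times simultaneously.

\begin{IEEEproof}
Fix a sequence of codes that achieves $E$.

\step{Step 1: The Bound $E\le\Phi^\infty(D')$}
Let $Q_{UV}\ll P_{UV}$ satisfy $\sfb_Q(V|U)\ge D'$, and run the code on a source with law $Q_{UV}$. By absolute continuity, $\tau_N$ is still finite almost surely. Apply Lemma~\ref{lem:bayes} with $\calF_i=\sigma(U^N,Y^{\tau_N},V^i)$, so that $q_i=Q_{V|U=U_i}$. Together with the law of large numbers, it shows that the loss exceeds $D$ with probability $1-o(1)$. The log-likelihood ratio between the modified and the original experiment involves only the source, and equals $ND(Q_{UV}\|P_{UV})+\oP(N)$ under the modified one. Hence $E\le D(Q_{UV}\|P_{UV})$.

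\step{Step 2: A Fixed Horizon and a Limit Point}
Let $m=\lceil\rho N/k\rceil$, $n=(k+1)m$ and $\calG=\{\tau_N\le n\}$. Markov's inequality gives $\liminf_N\bbP(\calG)\ge1/(k+1)$. The event $\calG$ is determined by $Y^n$. Let $\alpha(Y^n)$ be the decoder's action on $\calG$ and a fixed action elsewhere.

Choose $\eta>0$ such that $\|q-q'\|\le\eta$ implies $|\sfb(q)-\sfb(q')|\le(D'-D)/4$. Partition the set of laws on $\calU$ into finitely many cells of diameter at most $\eta$. For $i\le N$ and $0\le j\le k$, let $\pi_{ij}$ be the conditional law of $U_i$ given $(U^{i-1},Y^{jm})$. For $j\ge1$, let $A_{ij}$ be the cell that contains $\pi_{ij}$. Then $A_i^j:=(A_{i1},\ldots,A_{ij})$ is a function of $(U^{i-1},Y^{jm})$. Define
\[
T:=\text{the joint type of }(U_i,A_i^k)_{i\le N},\qquad
\hat R_l:=\frac1m\sum_{t=(l-1)m+1}^{lm}I_t,\qquad
Z:=(T,\hat R_1,\ldots,\hat R_k).
\]

The vector $Z$ lies in a compact set that does not depend on $N$. We pass to a subsequence along which the measures $\bbP(\calG\cap\{Z\in\cdot\,\})$ converge weakly. The limit measure has mass at least $1/(k+1)$. Let $z^*=(P^*_{UA^k},R_1,\ldots,R_k)$ be a point of its support. By the portmanteau theorem, for every $\eps>0$,
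\begin{equation}\label{eq:support}
\sigma_\eps:=\liminf_N\bbP(\calS_\eps)>0,\qquad\text{where }\calS_\eps:=\calG\cap\{\|Z-z^*\|<\eps\}.
\end{equation}
In particular, if $\psi$ is continuous and $\psi(Z)\le\oP(1)$, then $\psi(z^*)\le0$.

\step{Step 3: The Limit Point Is a Schedule}
We use the last observation three times. First, the law of large numbers gives $P^*_U=P_U$. Second, Lemma~\ref{lem:info} with horizon $jm$ gives $I_T(U;A^j)\le\frac\rho k\sum_{l\le j}\hat R_l+\oP(1)$. Thus $z^*$ satisfies~\eqref{eq:rates} and defines a $k$-schedule $\sfS$.

Third, fix $j\ge1$, a value $a^j$, and a law $\pi$ in the cell $a_j$. For each $u$, the variables $\mathbf 1\{A_i^j=a^j\}(\mathbf 1\{U_i=u\}-\pi_{ij}(u))$ are martingale differences in $i$ for the filtration $\sigma(U^i,Y^{jm})$. Since $\|\pi_{ij}-\pi\|\le\eta$ when $A_i^j=a^j$, we obtain $\|T(\cdot,a^j)-T(a^j)\pi\|\le\eta T(a^j)+\oP(1)$. It follows that
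\begin{equation}\label{eq:calib}
\|P^*_{U|A^j=a^j}-\pi\|\le\eta\qquad\text{whenever }P^*(a^j)>0\text{ and }\pi\in a_j .
\end{equation}
For $j=0$, we simply have $\pi_{i0}=P_U=P^*_U$.

It remains to show, for each $j\in\{0,\ldots,k\}$, that
\begin{equation}\label{eq:goal}
E\le\Xi_j:=\Phi_{D'}(A^j)+\frac\rho k\sum_{l=j+1}^kJ(R_l)+\frac{\rho B}k,
\end{equation}
where $\Phi_{D'}(A^j)$ is computed under $P^*$. Fix $j$. We may assume that $\Phi_{D'}(A^j)<\infty$. Let $K$ attain this minimum, and put $Q^*:=P^*_{UA^j}K$.

\step{Step 4: A Competing Source Sequence}
Draw $\tilde U^N$ from the posterior law of $U^N$ given $Y^{jm}$, conditionally independently of $(U^N,V^N,Y^n)$ given $Y^{jm}$. Let $\tilde\pi_{ij}$ and $\tilde A_i^j$ be the functions of Step~2 evaluated at $(\tilde U^{i-1},Y^{jm})$. Given all these variables, draw $\tilde V_i\sim K(\cdot|\tilde U_i,\tilde A_i^j)$ independently over $i$. Let $\tilde T$ be the joint type of $(\tilde U_i,\tilde A_i^j)_{i\le N}$, and put
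\[
\calH:=\{\|\tilde T-P^*_{UA^j}\|<\eps\},\qquad\zeta:=\bbP(\calH|Y^{jm}).
\]
The pairs $(\tilde U^N,Y^{jm})$ and $(U^N,Y^{jm})$ have the same law. So $\zeta$ is also the conditional probability, given $Y^{jm}$, of the event $\{\|T_{UA^j}-P^*_{UA^j}\|<\eps\}$, which contains $\calS_\eps$. Hence $\bbP(\calS_\eps\cap\{\zeta<\sigma_\eps/2\})\le\sigma_\eps/2$. By conditional independence and~\eqref{eq:support},
\begin{equation}\label{eq:both}
\bbP(\calS_\eps\cap\calH)=\bbE[\zeta\mathbf 1_{\calS_\eps}]\ge\sigma_\eps^2/4-o(1).
\end{equation}

\step{Step 5: The Action Fails on the Competitor}
Apply Lemma~\ref{lem:bayes} with $\calF_i=\sigma(Y^n,\tilde U^i,\tilde V^i)$. Given $\calF_{i-1}$, the letter $\tilde U_i$ has law $\tilde\pi_{ij}$, so
\[
q_i=\sum_u\tilde\pi_{ij}(u)K(\cdot|u,\tilde A_i^j).
\]
If $\tilde A_i^j=a^j$ and $P^*(a^j)>0$, then \eqref{eq:calib} gives $\|q_i-Q^*_{V|A^j=a^j}\|\le\eta$. Since $\sfb\ge0$, on $\calH$ we have
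\begin{align*}
\frac1N\sum_i\sfb(q_i)
&\ge\sum_{a^j:\,P^*(a^j)>0}\tilde T(a^j)\,\sfb(Q^*_{V|A^j=a^j})-\frac{D'-D}4\\
&\ge D'-\eps\max_q\sfb(q)-\frac{D'-D}4 .
\end{align*}
For small $\eps$ this is at least $(D+D')/2$. Therefore
\begin{equation}\label{eq:fails}
\bbP\big(\calH\cap\{\sfL(\tilde V^N,\alpha(Y^n))\le D\}\big)\to0 .
\end{equation}

\step{Step 6: Change of Measure}
Let $\tilde P$ be the law of $(\tilde U^N,\tilde V^N,Y^n)$ and $P$ the law of $(U^N,V^N,Y^n)$. The two laws agree on the pair $(u^N,y^{jm})$. With $\tilde X_t:=f_t(\tilde U^N,Y^{t-1})$,
\begin{equation}\label{eq:llr}
\ln\frac{\tilde P}{P}(\tilde U^N,\tilde V^N,Y^n)
=\sum_{t=jm+1}^n\ln\frac{Q_t(Y_t)}{W(Y_t|\tilde X_t)}
+\sum_{i=1}^N\ln\frac{K(\tilde V_i|\tilde U_i,\tilde A_i^j)}{P_{V|U}(\tilde V_i|\tilde U_i)} .
\end{equation}
The summands are bounded almost surely by a constant that does not depend on $N$. For $t>jm$, the conditional law of $Y_t$ given $(\tilde U^N,Y^{t-1})$ is $Q_t$. By~\eqref{eq:DJ}, the concavity of $J$, and $J\le B$, the first sum equals
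\[
\sum_{t=jm+1}^nD(Q_t\|W_{\tilde X_t})+\oP(N)\le m\sum_{l=j+1}^kJ(\hat R_l)+mB+\oP(N).
\]
The second sum equals $ND(K\|P_{V|U}|\tilde T)+\oP(N)$.

Fix $\delta>0$. By the continuity of $J$, for all small $\eps$ the quantity~\eqref{eq:llr} is at most $N(\Xi_j+\delta)$ on $\calS_\eps\cap\calH$, apart from an event of probability $o(1)$. Let $\mathcal E$ be the set of triples $(u^N,v^N,y^n)$ for which $\tau_N\le n$, the loss exceeds $D$, and $\tilde P\le e^{N(\Xi_j+\delta)}P$. By~\eqref{eq:both} and~\eqref{eq:fails}, $\tilde P(\mathcal E)\ge\sigma_\eps^2/4-o(1)$. Along our subsequence,
\[
\Pd(N,D)\ge P(\mathcal E)\ge\big(\sigma_\eps^2/4-o(1)\big)e^{-N(\Xi_j+\delta)} .
\]
Since $\delta$ is arbitrary, \eqref{eq:goal} follows. Thus $E\le F_{D'}(\sfS)+\rho B/k$, which together with Step~1 proves the proposition.
\end{IEEEproof}

\begin{proposition}[Converse, single reconstruction]\label{prop:conv1}
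For all $D<D'$, we have $E_1^*(D)\le\Elink(D')$.
\end{proposition}
\begin{IEEEproof}
Fix $D''\in(D,D')$. For a law $T$ on $\calU\times\hat\calV$, let
\begin{equation}\label{eq:Psi}
\Psi(T):=\min_K\{D(K\|P_{V|U}|T):\bbE_{TK}[d(V,\hat V)]\ge D''\}=\sup_{s\ge0}\{sD''-\bbE_T[\ell_s]\}.
\end{equation}
The equality is Fenchel duality. The minimum is a convex, nondecreasing, lower semicontinuous function of $D''$, and its conjugate at $s\ge0$ is $\bbE_T[\ell_s]$ by the Gibbs variational formula.

Let $(u^N,\hat v^N)$ have joint type $T$ with $\Psi(T)<\infty$, and draw the $V_i$ independently from the minimizing kernel. The variance of $\ln(K/P_{V|U})$ under $K$ is bounded uniformly over $K\ll P_{V|U}$. By Chebyshev's inequality, with probability at least $\frac12$ the distortion exceeds $D$ and the log-likelihood ratio is at most $N\Psi(T)+N^{2/3}$. This holds for all large $N$, uniformly in $T$. For any code, $V^N$ is conditionally independent of the channel outputs given $U^N$. Writing $T$ now for the joint type of $(U^N,\hat V^N)$, we obtain
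\begin{equation}\label{eq:condlow}
\bbP\big(d(V^N,\hat V^N)>D\,\big|\,U^N,Y^{\tau_N}\big)\ge\tfrac12e^{-N\Psi(T)-N^{2/3}} .
\end{equation}

Fix a law $Q_U$ and types $Q_N\to Q_U$. If $U^N$ has type $Q_N$, then
\[
\bbE_T[\ell_s]\ge\bbE_{Q_U}\big[\min_{\hat v}\ell_s(U,\hat v)\big]-sd_{\max}\|Q_N-Q_U\|\qquad\text{for all }s\ge0 .
\]
For large $N$, $\Psi(T)$ is therefore at most the inner supremum of~\eqref{eq:Ginf} at level $D'$. The type class has probability $e^{-ND(Q_U\|P_U)-o(N)}$. So \eqref{eq:condlow} gives $E_1^*(D)\le G^\infty(D')$.

Next fix $\rho'>\rho$ and $\eps>0$, and let $n=\lceil\rho'N\rceil$. The event $\{\tau_N\le n\}$ has probability bounded away from zero, and on it $\hat V^N$ coincides with a function of $Y^n$. On this event, Lemma~\ref{lem:info} gives $I_T(U;\hat V)\le\rho'C+\oP(1)$. Also $\|T_U-P_U\|=\oP(1)$. By compactness, with probability bounded away from zero, $T$ is within $\eps$ of a law that has marginal $P_U$ and mutual information at most $\rho'C$. For such $T$ and every $s\ge0$,
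\[
\bbE_T[\ell_s]\ge\Delta_s(\rho'C)-\eps sd_{\max}\ge\Delta_s(\rho C)-sd_{\max}(\eps+1-\rho/\rho').
\]
The second inequality uses the convexity of $\Delta_s$ and $0\le\Delta_s\le sd_{\max}$. Choose $\eps$ and $\rho'$ so that $d_{\max}(\eps+1-\rho/\rho')\le D'-D''$. Then $\Psi(T)\le G(D',\rho C)$ by~\eqref{eq:Psi}, and \eqref{eq:condlow} gives $E_1^*(D)\le G(D',\rho C)$.
\end{IEEEproof}

\section{Conclusion}
For channels with $C>0$ and $B<\infty$, we have characterized the variable-length feedback reliability function of a noisy source under logarithmic loss and subexponential list decoding. The characterization holds below the zero-rate level, up to countably many exceptional levels. The optimal codes refine the description and protect its earlier layers in the same channel uses. The straight line~\eqref{eq:TT} and the optimality of separation arise when refinement has no value, as for a directly observed source. For a single reconstruction, the exponent of a noiseless link is attained under condition~\eqref{eq:cond}. Outside that condition, Theorems~\ref{thm:main} and~\ref{thm:single} provide upper bounds, and the exact exponent remains open.

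\appendices
\section{Proof of Lemma~\ref{lem:Phi}}\label{app:Phi}
(i) The admissible kernels form a compact convex set that does not depend on $P_{UA}$. The objective and the constraint function in~\eqref{eq:Phi} are jointly continuous in $(P_{UA},K)$. Passing to a convergent subsequence of minimizers proves lower semicontinuity. The objective is convex in $K$ and the constraint function is concave in $K$, which gives convexity in $D$. Monotonicity is clear. The same argument applies to $\Phi^\infty$, with $Q_{UV}\ll P_{UV}$.

(ii) By (i) and Fenchel duality,
\[
\Phi_D(A)=\sup_{s\ge0}\Big\{sD-\sum_aP(a)\Lambda_s(P_{U|A=a})\Big\},\qquad
\Lambda_s(\pi):=\max_K\{s\,\sfb(\pi K)-D(K\|P_{V|U}|\pi)\},
\]
where $K$ now ranges over kernels from $\calU$ to $\calV$. Given a schedule and $\eps>0$, choose $s_l\ge0$ for $1\le l\le k$ such that
\[
s_lD-\bbE[\Lambda_{s_l}(P_{U|A^l})]\ge\min\{\Phi_D(A^l),\rho B\}-\eps .
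\]

For $j=1,\ldots,k$ in turn, and for each $a^{j-1}$, change the weights $P(a_j|a^{j-1})$ while keeping fixed the conditional laws of $(U,A_{j+1},\ldots,A_k)$ given $a^j$. We require three sets of averages to be preserved, conditionally on $A^{j-1}=a^{j-1}$: the law of $U$, the entropies $H(U|A^l)$ for $l\ge j$, and the means of $\Lambda_{s_l}(P_{U|A^l})$ for $l\ge j$. These are at most $|\calU|-1+2k$ linear functions of the weights. By Carath\'eodory's theorem, $|\calU|+2k$ values of $a_j$ suffice. They may be relabelled separately for each $a^{j-1}$.

The constraints~\eqref{eq:rates} are unchanged. Since $F_D(\sfS)\le\rho B$, the value of the schedule decreases by at most $\eps$. \hfill\IEEEQED

\section{Proof of Corollary~\ref{cor:closed}}\label{app:closed}
If $\Phi^\infty(D)=0$, both sides of~\eqref{eq:closed} vanish. Otherwise let $\mathsf t(E):=r(0)/C+\int_0^E\gamma(r'(x),1)\,dx$, and let $E^\circ$ be the right side of~\eqref{eq:closed}. The concave function $r$ is absolutely continuous on $[0,E]$, and $\mathsf t$ increases with slope at least $1/B$. We show that
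\[
E^\circ\le\sfE_k(D)\le E^\circ+\rho B/k .
\]

For the lower bound, let $0<E<E^\circ$ and $\eps:=C(\rho-\mathsf t(E))>0$. Consider the plane curve that runs straight from $(0,0)$ to $(r(0)+\eps,0)$ and then follows $(r(x)+\eps,x)$ up to $x=E$. Its length, measured by $\gamma$, is $\rho$. Cut it into $k$ arcs of equal length, with endpoints $(a_j,x_j)$, $0\le j\le k$. By Jensen's inequality, $\gamma(a_l-a_{l-1},x_l-x_{l-1})\le\rho/k$. Hence $R_l:=k(a_l-a_{l-1})/\rho$ satisfies
\[
0\le R_l\le C,\qquad\frac\rho kJ(R_l)\ge x_l-x_{l-1}.
\]
Take $A_j$ constant while $x_j=0$, and choose the remaining $A_j$ by refinability. Then $I(U;A^j)\le a_j$ and $\Phi_D(A^j)\ge x_j$ for all $j$. This is a schedule of value at least $E$.

For the upper bound, let $0<E<\sfE_k(D)$ and take a schedule of value at least $E$. Put $t_j=j\rho/k$. Let $(a(t),x(t))$ be the continuous path with velocity $(R_l,J(R_l))$ on $[t_{l-1},t_l]$ and with $a(0)=\rho C/k$ and $x(\rho)=E$. By~\eqref{eq:value}, $\Phi_D(A^j)\ge x(t_j)$ for all $j$, and in particular $x(0)\le0$. If $t\in[t_{j-1},t_j]$ and $x(t)>0$, then \eqref{eq:rates} gives
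\[
a(t)\ge a(t_j)-\rho C/k\ge I(U;A^j)\ge r(x(t_j))\ge r(x(t)).
\]
Since $J>0$, the part of the path with $x\ge0$ is the graph of a piecewise linear function $\bar a(x)$, and $h:=\bar a-r\ge0$ on $[0,E]$. Because $R_l\le C$ and $\gamma(R_l,J(R_l))\le1$,
\begin{equation}\label{eq:length}
\frac{\bar a(0)}C+\int_0^E\gamma(\bar a'(x),1)\,dx\le\rho+\frac\rho k .
\end{equation}

Take $r'$ to be the right derivative, and let $\beta(x)$ be the right derivative of $\gamma(\cdot,1)$ at $r'(x)$. It lies in $[0,1/C]$, and it is nonincreasing in $x$ because $r$ is concave. Thus $\{x\in(0,E):\beta(x)>b\}$ is an interval from $0$ to some $x_b$, with $x_b=0$ if it is empty. By the convexity of $\gamma$, the left side of~\eqref{eq:length} exceeds $\mathsf t(E)$ by at least
\[
\frac{h(0)}C+\int_0^E\beta(x)h'(x)\,dx=\int_0^{1/C}h(x_b)\,db\ge0 .
\]
Hence $\mathsf t(E)\le\rho+\rho/k$. The bound on the slope of $\mathsf t$ now gives $E\le E^\circ+\rho B/k$. \hfill\IEEEQED

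\section{Proof of Corollary~\ref{cor:sep}}\label{app:sep}
By Jensen's inequality, $\Delta_s(\rho C)\ge sD_0$. If equality held for some $s>0$, the minimizing test channel would attain $D_0$ and make $d(V,\hat V)$ a function of $(U,\hat V)$ almost surely. So the inequality is strict for $s>0$.

Let $\underline\ell_s:=\ln\bbE[\exp(\min_{\hat v}\ell_s(U,\hat v))]$. As $s\downarrow0$, we have $\underline\ell_s/s\to D_{\min}$ and $\Delta_s(\rho C)/s\to D_0$. Choose $s_1\in(0,s_0]$ such that
\begin{equation}\label{eq:small}
\underline\ell_s<sD_0<\Delta_s(\rho C)\qquad\text{for }0<s\le s_1 .
\end{equation}
Put $D_1:=\Delta_{s_1}(\rho C)/s_1$, so that $D_1\in(D_0,D_{\mathrm{cr}}]$.

Let $D\in(D_0,D_1)$. For $r\le\rho C$ and $s\ge s_1$, we have $\Delta_s(r)/s\ge D_1>D$. The supremum defining $G(D,r)$ is therefore attained in $[0,s_1]$. In particular $G(\cdot,\rho C)$ is continuous on $(D_0,D_1)$. It is also positive there, since $\Delta_s(\rho C)/s\to D_0$. The Gibbs variational formula gives $G^\infty(D)\ge sD-\underline\ell_s$ for every $s\ge0$. By~\eqref{eq:small}, $G^\infty(D)\ge G(D,\rho C)$. Theorem~\ref{thm:single} now yields $E_1^*(D)=G(D,\rho C)$.

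For $0<s\le s_1$,
\[
\min_r\Delta_s(r)=\bbE\big[\min_{\hat v}\ell_s(U,\hat v)\big]\le\underline\ell_s<\Delta_s(\rho C).
\]
So the convex function $\Delta_s$ is strictly decreasing on $[0,\rho C]$. Evaluating at a maximizing $s$, and using $G(D,\rho C)>0$ if that $s$ is zero, we obtain $G(D,r)<G(D,\rho C)$ for every $r<\rho C$. Choose $r_1\in[0,\rho C)$ with $B(\rho-r_1/C)<G(D,\rho C)$. Then
\[
E_{\mathrm{sep}}(D)\le\max\{G(D,r_1),\,B(\rho-r_1/C)\}<G(D,\rho C).
\]
This completes the proof. \hfill\IEEEQED

\end{document}
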